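\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\D}{\mathbb D}
\newcommand{\St}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\newcommand{\pf}{\noindent{\bf Proof}. }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{Stable Generalized Nash Equilibria and Consensus Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus Lagrangian generalized Nash equilibria (LGNEs) and their weighted versions, the normalized equilibria of Rosen (1965), are the solutions usually selected in games with a shared convex constraint. This paper derives that selection from stability. A point is called stable if every game with nearby costs and a nearby convex constraint set has a generalized Nash equilibrium close to it. For an arbitrary compact convex constraint set, every stable point is shown to be a limit of normalized equilibria under vanishing tilts. For generic costs, the stable points are exactly the closure of the set of normalized equilibria. No constraint qualification or monotonicity is needed, and a small individual tolerance for each player removes all other equilibria. For conic constraints satisfying the basic constraint qualification, stability forces the players' multipliers to be proportional. If a numeraire is added, then for almost every tilt it selects exactly the consensus LGNEs. Finally, for polytopes, smooth costs and almost every tilt, the stable equilibria are those that admit no profitable trade. They persist with H\"older exponent $1/N$ in the Hausdorff distance, where $N$ is the number of players, and this exponent is sharp.

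\vskip 6pt \noindent\textbf{Key words}: generalized Nash equilibrium problems, shared constraints, consensus LGNEs, normalized equilibria, essential equilibria, H\"older stability.

\vskip 6pt \noindent\textbf{AMS subject classification}: 90C31, 90C33, 91A10, 49J53
\end{abstract}

\section{Introduction}

In a generalized Nash equilibrium problem (GNEP), the choices open to a player depend on what the rivals do; see the survey by Facchinei and Kanzow (2010) \cite{FK}. We work in the jointly convex model of Rosen (1965) \cite{Rosen}. There are $N$ players, player $\nu$ controls $x^\nu\in\R^{n_\nu}$, and the full profile is $x=(x^\nu,x^{-\nu})\in\R^n$. A \emph{game} is a pair $G=(\theta,C)$. Here $C\subset\R^n$ is nonempty, compact and convex, and each cost $\theta_\nu:\R^n\to\R$ is of class $C^1$ and convex in $x^\nu$. Player $\nu$ solves
\begin{equation}\label{player}
\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad{\rm s.t.}\quad (x^\nu,x^{-\nu})\in C.
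\end{equation}
A profile that solves all $N$ problems is a generalized Nash equilibrium (GNE). We write $E(G)$ for the set of GNEs, and put $F^\nu=\nabla_{x^\nu}\theta_\nu$ and $F=(F^1,\ldots,F^N)$.

Typically the shared set is given by a conic constraint,
\begin{equation}\label{conic}
C=\{x\in X: g(x)\in K\},\qquad X=X_1\times\cdots\times X_N,
\end{equation}
with closed convex sets $X_\nu$, a closed convex cone $K$ in a Euclidean space, and a $C^1$ mapping $g$. In the terminology of Rockafellar (2024) \cite{Rock}, a Lagrangian GNE (LGNE) is a solution $(x,y^1,\ldots,y^N)$ of
\begin{equation}\label{LGNE}
0\in F^\nu(x)+{\rm D}_{x^\nu}g(x)^*y^\nu+N_{X_\nu}(x^\nu),\qquad y^\nu\in N_K(g(x)),\qquad \nu=1,\ldots,N.
\end{equation}
Tang and Zhang (2026) \cite{TZ} call it a \emph{consensus} LGNE if $y^1=\cdots=y^N$. For weights $r\in\R^N_{++}$, let $r\odot x=(r_1x^1,\ldots,r_Nx^N)$. The set of Rosen's \emph{normalized equilibria} is
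\begin{equation}\label{Rdef}
R(G)=\{x\in C:\ 0\in r\odot F(x)+N_C(x)\mbox{ for some }r\in\R^N_{++}\},
\end{equation}
a nonempty subset of $E(G)$. Under a constraint qualification, its points are the primal parts of the consensus LGNEs for the rescaled costs $r_\nu\theta_\nu$.

The set $E(G)$ is usually much larger than $R(G)$. With $m$ active shared constraints, its dimension near a nondegenerate equilibrium is $(N-1)m$, by Dorsch et al.\ (2013) \cite{DJS}, whereas the weights have only $N-1$ degrees of freedom. Yet much of the theory and most algorithms concern consensus solutions only. Why should the other equilibria be discarded? In finite games a standard reason for discarding an equilibrium is that it disappears under small perturbations of the game; see Wu and Jiang (1962) \cite{WJ} and Kohlberg and Mertens (1986) \cite{KM}.

Tang and Zhang \cite{TZ} present consensus as a selection rule, and characterize its Lipschitzian stability under canonical perturbations, which tilt the costs and shift $g$. Their main open problem is to pass from the stability of LGNEs to that of the equilibria themselves. Canonical perturbations do not explain the selection, since a whole continuum of GNEs can be Lipschitz stable under them (Example \ref{ex}). We therefore let $C$ vary among all nearby convex sets, and study the set $\St(G)$ of points that are approximated by GNEs of every nearby game. The results are as follows.
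\begin{itemize}
\item[(i)] For every compact convex set $C$ and generic costs,
\[
\St(G)=\cl R(G)
\]
(Theorem \ref{generic}). The necessity of weighted consensus holds, in a limiting form, in every game (Theorem \ref{nec}).
\item[(ii)] Under the basic constraint qualification for (\ref{conic}), every stable point has proportional multipliers (Theorem \ref{rankone}). Adding money accounts that no player can use alone makes stability select equal weights (Theorem \ref{money}).
\item[(iii)] For polytopes, smooth costs and almost every tilt, stability of a point is decided by at most $N$ linear programs. A stable point moves by $O(\delta^{1/N})$ when $C$ moves by $\delta$, and the exponent cannot be improved (Theorem \ref{rate} and Proposition \ref{sharp}).
\end{itemize}

Earlier work on the stability of equilibrium KKT systems includes Diao et al.\ \cite{DDZ} for classical Nash problems. Ma and Sun (2025) \cite{MS} proved that the Aubin property and strong regularity coincide for generalized equations over $C^2$-cone reducible sets. Shikhman (2022) \cite{Shi} proved generic local uniqueness of normalized equilibria with fixed weights. These results take the solution concept as given. Generic stability in the sense of Fort (1950) \cite{Fort} was developed for generalized games by Correa and Torres-Mart\'{\i}nez (2014) \cite{CT}; see also Cotrina et al.\ (2026) \cite{CFL} for stability under variational convergence. In theorems of Fort's type, the data that are perturbed must themselves be generic, and then all equilibria are stable. Here $C$ is a given set, which may have corners, and many equilibria can be unstable.

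Concerning selection, Kulkarni and Shanbhag (2012) \cite{KS} called the consensus equilibrium a refinement when it exists whenever a GNE does, and proved such results by degree theory. Hall et al.\ (2026) \cite{HNB} stress that equal multipliers are an additional convention, which depends on the units of the costs. With one scalar shared constraint, every strictly complementary GNE is normalized; see Nabetani et al.\ (2011) \cite{NTF}. The idea of selecting equilibria by smoothing a joint constraint goes back to the demand game of Nash (1953) \cite{Nash}, and Reulke et al.\ (2026) \cite{RTE} study limits of penalized games. Rounding the corners of $C$ is not sufficient for our purpose, as Example \ref{ex} also shows. We know of no earlier result identifying the normalized equilibria with the stable ones.

Section 2 treats arbitrary convex sets. Section 3 expresses the results in terms of LGNEs, Section 4 gives the quantitative theory for polytopes, and Section 5 concludes.

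\section{Stability of generalized Nash equilibria}

Let $\B$ be the closed Euclidean unit ball and $\Pi_C$ the projection onto $C$. Set limits are taken in the sense of Painlev\'e and Kuratowski \cite{RW}. For games $G=(\theta,C)$ and $G'=(\theta',C')$, let $F'$ be the mapping $F$ of $G'$, and put
\[
\delta=\mbox{Hausdorff distance between $C$ and $C'$},\qquad \eta=\max_{x\in C+\B}\|F'(x)-F(x)\|.
\]
We write $G'\to G$ if $\delta+\eta\to0$. The choice $G'=G$ is allowed.

\begin{definition}
A point $x$ is stable for $G$ if $\dist(x,E(G'))\to0$ as $G'\to G$. It is robust for $G$ if $\dist(x,R(G'))\to0$ as $G'\to G$. The set of stable points is denoted by $\St(G)$.
\end{definition}

Stability is the property of interest, and robustness is a stronger auxiliary property. Both define closed sets. We do not require $x\in E(G)$, because $E(G)$ need not be closed. This inclusion will be automatic in Theorem \ref{rankone} and for polytopes.

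\begin{definition}
A point $x\in C$ is trade-proof if there is no $\hat x\in C\setminus\{x\}$ such that $\theta_\nu(\hat x^\nu,x^{-\nu})<\theta_\nu(x)$ for every $\nu$ with $\hat x^\nu\ne x^\nu$. The set of such points is denoted by $T(G)$.
\end{definition}

Thus a trade is a jointly feasible change in which each participant gains from his own move. If each $\theta_\nu$ is a strictly convex function of $x^\nu$ alone, then $T(G)$ is the Pareto set.

For $c\in\R^n$, we say that $\hat x\in C\setminus\{x\}$ \emph{blocks} $x\in C$ for $c$ if
\[
\langle c^\nu,\hat x^\nu-x^\nu\rangle<0\quad\mbox{for every $\nu$ with }\hat x^\nu\neq x^\nu .
\]
By convexity, $x\in T(G)$ if and only if $x$ is unblocked for $F(x)$. It follows that $R(G)\subset T(G)\subset E(G)$.

Two special perturbations will be used. For $t\ge0$ and $v\in\R^n$, the game $G_{t,v}$ has the set $C$ and the costs
\[
\theta_\nu(x)+\tfrac t2\|x^\nu\|^2-\langle v^\nu,x^\nu\rangle .
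\]
We abbreviate $G_v=G_{0,v}$ and define the closed set
\[
R^*(G)=\limsup_{v\to0}R(G_v)\supset R(G).
\]
For $\varepsilon>0$, the \emph{tolerance game} is
\[
G^\varepsilon=(\theta,C+\varepsilon\D),\qquad \D=\{d\in\R^n:\|d^\nu\|\le1,\ \nu=1,\ldots,N\}.
\]
In it, each player may depart by at most $\varepsilon$ from a common feasible plan.

\subsection{A necessary condition for every game}

The first lemma is the reason why stability leads to consensus. Under a tolerance, a profitable trade can be used to move the common plan, and this creates room for a unilateral deviation.

\begin{lemma}\label{tol}
Let $x\in E(G^\varepsilon)$, and let $\xi\in C$ satisfy $x-\xi\in\varepsilon\D$. Then $\xi$ is unblocked in $C$ for $F(x)$.
\end{lemma}
\pf Call $\zeta\in C$ a plan for $x$ if $x-\zeta\in\varepsilon\D$. For any plan $\zeta$, the ball of radius $\varepsilon$ about $\zeta^\nu$ contains $x^\nu$ and is feasible for player $\nu$ in $G^\varepsilon$ against $x^{-\nu}$. So $x^\nu$ minimizes $\theta_\nu(\cdot,x^{-\nu})$ over this ball. Therefore
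\begin{equation}\label{plan}
\zeta^\nu-x^\nu=\varepsilon F^\nu(x)/\|F^\nu(x)\|\quad\mbox{whenever }F^\nu(x)\ne0 .
\end{equation}
Suppose that $\hat x$ blocks $\xi$ for $F(x)$, and let $I=\{\nu:\hat x^\nu\ne\xi^\nu\}\neq\emptyset$. For $\nu\in I$ we have $F^\nu(x)\neq0$, and (\ref{plan}) for the plan $\xi$ gives $\langle\xi^\nu-x^\nu,\hat x^\nu-\xi^\nu\rangle<0$. For small $s>0$, the point $\zeta=\xi+s(\hat x-\xi)\in C$ then satisfies $\|\zeta^\nu-x^\nu\|<\varepsilon$ for $\nu\in I$, while $\zeta^\nu=\xi^\nu$ for $\nu\notin I$. It is a plan that violates (\ref{plan}).\epf

The next lemma is a variant of the density theorem of Arrow, Barankin and Blackwell \cite{ABB}.

\begin{lemma}\label{abb}
Let $\xi\in C$ be unblocked for $c$. Then there are $\zeta_k\in C$ and $r_k\in\R^N_{++}$ such that $\zeta_k\to\xi$ and
\[
0\in r_k\odot(c+\zeta_k-\xi)+N_C(\zeta_k).
\]
\end{lemma}
\pf Put $\phi_\nu(\zeta)=\langle c^\nu,\zeta^\nu-\xi^\nu\rangle+\frac12\|\zeta^\nu-\xi^\nu\|^2$. Any $\zeta\in C\setminus\{\xi\}$ with $\max_\nu\phi_\nu(\zeta)\le0$ would block $\xi$, so there is none. Let $\zeta_k$ minimize $\sum_\nu\exp(k\phi_\nu)$ over $C$. Comparison with $\xi$ gives $\max_\nu\phi_\nu(\zeta_k)\le(\log N)/k$, and compactness yields $\zeta_k\to\xi$. The optimality condition at $\zeta_k$ is the required inclusion, with $r_{k,\nu}=\exp(k\phi_\nu(\zeta_k))$.\epf

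\begin{theorem}\label{nec}
For every game $G$, one has $\cl R(G)\subset\cl T(G)\subset R^*(G)$ and
\[
\St(G)\subset\liminf_{\varepsilon\downarrow0}E(G^\varepsilon)\subset\limsup_{\varepsilon\downarrow0}E(G^\varepsilon)\subset R^*(G).
\]
\end{theorem}
\pf Suppose that $x_k\to x$, $\xi_k\to x$, and $\xi_k\in C$ is unblocked for $F(x_k)$. By Lemma \ref{abb}, there is $\zeta_k$ within $1/k$ of $\xi_k$ such that $\zeta_k\in R(G_{v_k})$, where
\[
v_k=F(\zeta_k)-F(x_k)-\zeta_k+\xi_k\to0 .
\]
Hence $x\in R^*(G)$. This applies to every $x\in T(G)$, with $x_k=\xi_k=x$. By Lemma \ref{tol}, it also applies to every limit of points $x_k\in E(G^{\varepsilon_k})$ with $\varepsilon_k\downarrow0$. The remaining inclusions follow from $R(G)\subset T(G)$ and $G^\varepsilon\to G$.\epf

\begin{remark}\rm
If $C$ has interior points, the destabilizing perturbation need not violate any original constraint. Let $x_0+\rho\D\subset C$. For $0<s<1$, the set $(1-s)C+sx_0+s\rho\D$ lies in $C$, and it is a tolerance set of a homothetic copy of $C$. Homotheties preserve blocking, so the same proof applies as $s\downarrow0$.
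\end{remark}

\subsection{The characterization for generic costs}

For the converse we use a weighted form of Robinson's normal map \cite{Rob},
\[
\Phi_G(z,r)=F(\Pi_Cz)+r^{-1}\odot(z-\Pi_Cz),
\]
where $r^{-1}$ is taken componentwise. A point $x$ is a normalized equilibrium of $G_v$ with weights $r$ if and only if
\begin{equation}\label{normal}
x=\Pi_Cz\quad\mbox{and}\quad\Phi_G(z,r)=v
\end{equation}
for some $z$. In that case $z=x-r\odot(F(x)-v)$. If $\delta\le1$, $x=\Pi_Cz$ and $x'=\Pi_{C'}z$, then
\begin{equation}\label{diff}
\|\Phi_{G'}(z,r)-\Phi_G(z,r)\|\le\eta+\|F(x')-F(x)\|+\|x'-x\|/\min_\nu r_\nu .
\end{equation}

The case $\gamma=0$ of the following lemma is the classical square-root estimate for projections; cf.\ \cite{AW}. The case $\gamma>0$ is needed in Section 4.

\begin{lemma}\label{proj}
Let $W\subset\R^n$ be a subspace, and let $\gamma\ge0$, $x\in C$ and $q\in W^\perp$ satisfy
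\[
x+\gamma(\B\cap W)\subset C,\qquad q+\gamma(\B\cap W^\perp)\subset N_C(x).
\]
Then $e=\Pi_{C'}(x+q)-x$ satisfies
\[
\|e\|^2+\gamma\|e\|\le\delta(2\|q\|+\gamma+\delta).
\]
In particular, this holds with $\gamma=0$ for every $q\in N_C(x)$.
\end{lemma}
\pf Write $e=e_1+e_2$ with $e_1\in W$ and $e_2\in W^\perp$. Let $u_i=e_i/\|e_i\|$, or $u_i=0$ if $e_i=0$. The point $x+e$ is within $\delta$ of $C$, and $q+\gamma u_2\in N_C(x)$. Hence
\[
\langle q,e\rangle+\gamma\|e_2\|=\langle q+\gamma u_2,e\rangle\le\delta(\|q\|+\gamma).
\]
The point $x-\gamma u_1$ is within $\delta$ of $C'$. Also $q-e\in N_{C'}(x+e)$ and $\|q-e\|=\dist(x+q,C')\le\|q\|+\delta$. Hence
\[
-\langle q,e\rangle+\gamma\|e_1\|+\|e\|^2=\langle q-e,-\gamma u_1-e\rangle\le\delta(\|q\|+\delta).
\]
Add the two inequalities. For the last assertion take $W=\{0\}$.\epf

\begin{lemma}\label{brouwer}
Let $w\mapsto(z(w),r(w))\in\R^n\times\R^N_{++}$ be continuous on a ball $\rho_0\B\subset\R^n$, $\rho_0>0$.
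\begin{itemize}
\item[{\rm(a)}] If $\rho\le\rho_0$ and $\|\Phi_{G'}(z(w),r(w))-w\|\le\rho$ on $\rho\B$, then $\Pi_{C'}z(w)\in R(G')$ for some $w\in\rho\B$.
\item[{\rm(b)}] If $\Phi_G(z(w),r(w))=w+o(\|w\|)$, then $\Pi_Cz(0)$ is robust for $G$.
\end{itemize}
\end{lemma}
\pf For (a), apply Brouwer's theorem to $w\mapsto w-\Phi_{G'}(z(w),r(w))$ on $\rho\B$, and use (\ref{normal}).

For (b), take any $\rho>0$ so small that the remainder is at most $\rho/2$ on $\rho\B$. By Lemma \ref{proj} and (\ref{diff}), $\Pi_{C'}\to\Pi_C$ and $\Phi_{G'}\to\Phi_G$ uniformly on compact sets as $G'\to G$. So (a) applies to all $G'$ near $G$, and
\[
\limsup_{G'\to G}\dist(\Pi_Cz(0),R(G'))\le\max_{w\in\rho\B}\|z(w)-z(0)\|.
\]
Now let $\rho\downarrow0$.\epf

Call a game $G$ \emph{regular} if every point of $R^*(G)$ is robust for $G$.

\begin{proposition}\label{reg}
If $G$ is regular, then
\begin{equation}\label{main}
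\St(G)=\lim_{\varepsilon\downarrow0}E(G^\varepsilon)=\cl R(G)=\cl T(G).
\end{equation}
Moreover, a closed set $A$ satisfies $\inf_{x\in A}\dist(x,E(G'))\to0$ as $G'\to G$ if and only if it meets $\cl R(G)$.
\end{proposition}
\pf A robust point is stable, and it lies in $\cl R(G)$ because we may take $G'=G$. Thus all inclusions in Theorem \ref{nec} are equalities. A set that meets $\cl R(G)$ contains a stable point. If a closed set misses $\cl R(G)$, then its distance from the uniformly bounded sets $E(G^\varepsilon)$ stays away from zero as $\varepsilon\downarrow0$.\epf

So in a regular game, passing from stable points to minimal stable sets, in the manner of \cite{KM}, produces nothing new.

We shall use the following facts about semialgebraic sets and maps \cite{BCR,vdD}.
\begin{itemize}
\item[(S1)] First-order definitions preserve semialgebraicity. Closures and semialgebraic images do not raise dimension. A semialgebraic subset of $\R^n$ with empty interior has dimension less than $n$.
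\item[(S2)] (Hardt's theorem.) If $\Phi:M\to\R^n$ is continuous and semialgebraic, there are a finite semialgebraic partition $\{V_i\}$ of $\R^n$ and semialgebraic homeomorphisms $\psi_i:V_i\times Y_i\to\Phi^{-1}(V_i)$ with $\Phi(\psi_i(v,y))=v$.
\item[(S3)] A semialgebraic set-valued map has a semialgebraic selection on its domain. For any $k$, that domain splits into finitely many semialgebraic $C^k$ manifolds on which the selection is $C^k$. The splitting can be made compatible with finitely many given semialgebraic subsets.
\end{itemize}

We can now prove the main theorem. Note that $C$ is fixed and only the costs are generic.

\begin{theorem}\label{generic}
Let $G=(\theta,C)$ be a game.
\begin{itemize}
\item[{\rm(a)}] Suppose that $F$ is locally Lipschitz. Then $G_{t,v}$ is regular, and so satisfies {\rm(\ref{main})}, for all $(t,v)$ outside a meagre subset of $[0,\infty)\times\R^n$. Moreover, whether or not $G$ is regular,
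\begin{equation}\label{outer}
\limsup_{(t,v)\to0}\St(G_{t,v})=R^*(G).
\end{equation}
\item[{\rm(b)}] Suppose that $F$ and $C$ are semialgebraic. Then $G_v$ is regular, and $\dim\St(G_v)\le N-1$, for all $v$ outside a semialgebraic set of dimension less than $n$.
\end{itemize}
\end{theorem}
\pf Let $\mathcal U$ be a countable base of open sets of $\R^n$.

(a) Write $p=(t,v)$. We first show the following.
\begin{quote}
$(*)$ If $x\in R(G_p)$, there are $p_k\to p$ and $x_k\to x$ with $x_k$ robust for $G_{p_k}$.
\end{quote}
Choose $z$ and $r$ with $x=\Pi_Cz$ and $v=\Phi_G(z,r)+tx$. By Rademacher's theorem, there are $z_k\to z$ at which both $\Pi_C$ and $F\circ\Pi_C$ are differentiable. Call the derivatives $P_k$ and $A_k$. If $\ell$ is a Lipschitz constant of $F$ on $C$, then $\|A_kh\|\le\ell\|P_kh\|$ for all $h$. Firm nonexpansiveness of $\Pi_C$ gives $\langle h-P_kh,P_kh\rangle\ge0$. Define
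\[
J_k(s)h=A_kh+sP_kh+r^{-1}\odot(h-P_kh).
\]
For $s\ge0$ we obtain
\[
\langle r\odot J_k(s)h,P_kh\rangle\ge\big(s\min_\nu r_\nu-\ell\max_\nu r_\nu\big)\|P_kh\|^2 .
\]
For large $s$, the equation $J_k(s)h=0$ therefore gives $P_kh=0$, then $A_kh=0$, and then $h=0$. So the polynomial $\det J_k(s)$ is not identically zero, and we can choose $t_k\to t$, $t_k\ge0$, with $J_k(t_k)$ nonsingular. Put
\[
x_k=\Pi_Cz_k,\qquad v_k=\Phi_G(z_k,r)+t_kx_k,\qquad p_k=(t_k,v_k).
\]
The map $\Phi_{G_{p_k}}(\cdot,r)$ vanishes at $z_k$ and has derivative $J_k(t_k)$ there. Lemma \ref{brouwer}(b), applied to $w\mapsto(z_k+J_k(t_k)^{-1}w,r)$, proves $(*)$.

We continue with a category argument in the spirit of \cite{Fort}. For $U\in\mathcal U$, let $O_U$ be the set of $p$ such that every game sufficiently close to $G_p$ has a normalized equilibrium in $U$. It is open in $[0,\infty)\times\R^n$, so its boundary is nowhere dense. Let $p$ lie on none of these countably many boundaries, and let $x\in R^*(G_p)$. For each $U\in\mathcal U$ containing $x$, $(*)$ gives $p\in\cl O_U$, and hence $p\in O_U$. Thus $x$ is robust, and $G_p$ is regular.

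The inclusion $\supset$ in (\ref{outer}) follows from $(*)$. Conversely, by Theorem \ref{nec}, each point of $\St(G_{t,v})$ is a limit of points $x_k\in R(G_{t,v_k})$ with $v_k\to v$. Such a point also belongs to $R(G_{v_k-tx_k})$. Since $C$ is bounded, a diagonal argument gives $\subset$.

(b) Weights can be scaled so that $r_1=1$. Apply (S2) to $\Phi_G$ on $M=\R^n\times\{r\in\R^N_{++}:r_1=1\}$, and let $V=\bigcup_i{\rm int}\,V_i$. The complement of $V$ has dimension less than $n$. Let $v\in{\rm int}\,V_i$. Every solution $(z,r)\in M$ of $\Phi_G(z,r)=v$ equals $\psi_i(v,y)$ for some $y$, and $\Phi_{G_v}(\psi_i(v+w,y))=w$ for small $w$. By Lemma \ref{brouwer}(b), every point of $R(G_v)$, and hence of $\cl R(G_v)$, is robust. Also $\dim\cl R(G_v)\le\dim Y_i\le N-1$.

It remains to bound the dimension of the semialgebraic set
\[
V_0=\{v\in V:R^*(G_v)\ne\cl R(G_v)\}.
\]
By robustness, the sets $O'_U=\{v\in V:R(G_v)\cap U\ne\emptyset\}$ are open. If $v\in V_0$, then some $U\in\mathcal U$ meets $R^*(G_v)$ and misses $R(G_v)$, so $v$ lies on the boundary of $O'_U$. Thus $V_0$ is meagre. It has empty interior, and (S1) gives $\dim V_0<n$.\epf

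Some exceptional games must be excluded. If the costs are zero and $C$ is a cube, then every point of $C$ is a normalized equilibrium. None is stable, since small tilts make any vertex the only GNE.

\section{Consensus LGNEs for conically constrained problems}

Let $C$ be of the form (\ref{conic}). By \cite[Theorem 6.14]{RW},
\begin{equation}\label{ncone}
N_C(x)\supset N_X(x)+{\rm D}g(x)^*N_K(g(x)),
\end{equation}
with equality if $y=0$ is the only $y\in N_K(g(x))$ such that $0\in{\rm D}g(x)^*y+N_X(x)$. This joint condition persists near $x$. It follows from the basic constraint qualification used in \cite{TZ}, which requires for each $\nu$ that
\begin{equation}\label{CQ}
y\in N_K(g(x)),\quad0\in{\rm D}_{x^\nu}g(x)^*y+N_{X_\nu}(x^\nu)\quad\Longrightarrow\quad y=0 .
\end{equation}
The next result needs no genericity.

\begin{theorem}\label{rankone}
Let $\bar x\in\St(G)$ satisfy {\rm(\ref{CQ})} for each $\nu$. Then there are $y\in N_K(g(\bar x))$ and $s_1,\ldots,s_N\ge0$ such that $(\bar x,s_1y,\ldots,s_Ny)$ is an LGNE. In particular, $\bar x\in E(G)$.
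\end{theorem}
\pf By Theorem \ref{nec}, there are $v_k\to0$ and $x_k\in R(G_{v_k})$ with $x_k\to\bar x$. For large $k$, equality holds in (\ref{ncone}) at $x_k$. Dividing each block of (\ref{Rdef}) by its weight gives
\[
0\in F^\nu(x_k)-v_k^\nu+s_{k,\nu}{\rm D}_{x^\nu}g(x_k)^*y_k+N_{X_\nu}(x_k^\nu),\qquad y_k\in N_K(g(x_k)),\qquad s_{k,\nu}\ge0 .
\]
After rescaling, either $\|y_k\|=1$, or $y_k=0$ and all $s_{k,\nu}=0$. If $s_{k,\nu}\to\infty$ along a subsequence, division by $s_{k,\nu}$ produces in the limit a unit vector that violates (\ref{CQ}). So all sequences are bounded, and a subsequential limit satisfies (\ref{LGNE}). These conditions are sufficient for optimality in the convex problems (\ref{player}).\epf

In the other direction, Lipschitz stability of a consensus LGNE under tilts implies stability of the equilibrium under all our perturbations. The hypothesis below holds whenever the consensus mapping of \cite{TZ} has a Lipschitz continuous single-valued localization.

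\begin{proposition}
Let $F$ be locally Lipschitz. Suppose that, for $v$ near $0$, the game $G_v$ has a consensus LGNE whose primal part $x(v)$ is Lipschitz in $v$. Then there is $\kappa$ such that $\dist(x(0),E(G'))\le\kappa(\eta+\sqrt\delta)$ for all $G'$ near $G$.
\end{proposition}
\pf Put $z(w)=x(w)-F(x(w))+w$ and $\one=(1,\ldots,1)$. By (\ref{ncone}) and (\ref{normal}), $\Pi_Cz(w)=x(w)$ and $\Phi_G(z(w),\one)=w$. Lemma \ref{proj} gives $\|\Pi_{C'}z(w)-x(w)\|=O(\sqrt\delta)$, uniformly for small $w$. By (\ref{diff}), Lemma \ref{brouwer}(a) applies with $\rho=O(\eta+\sqrt\delta)$. The equilibrium it provides is within $O(\rho+\sqrt\delta)$ of $x(0)$.\epf

\begin{example}\label{ex}\rm
Two players share two resources. Let $x^\nu\in X_\nu=[-2,2]^2$ and $\theta_\nu=\frac12\|x^\nu-\one\|^2$, with the constraint $x^1+x^2\le\one$. Under a small tilt $v$ and a small shift $u$ of the right-hand side, the GNEs are given by
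\[
x^1+x^2=\one+u,\qquad u-v^2\le x^1\le\one+v^1 .
\]
This rectangle is a Lipschitz function of $(v,u)$, so canonical perturbations eliminate no equilibrium.

At $(v,u)=0$ the GNEs are $(\xi,\one-\xi)$ with $\xi\in[0,1]^2$. The multipliers are $y^1=\one-\xi$ and $y^2=\xi$. Condition (\ref{CQ}) holds on $C$, so Theorem \ref{rankone} shows that stability forces $\xi_1=\xi_2$. Conversely, for $0<s<1$ the equilibrium with $\xi=s\one$ minimizes the strongly convex function $s\theta_1+(1-s)\theta_2$ over $C$. This minimizer is continuous in the tilt, so it is robust by (\ref{normal}) and Lemma \ref{brouwer}(b). Thus $\St(G)$ is exactly the diagonal of the square.

Now add an independent third player with $x^3\in[-1,0]$ and cost $-x^3$. The rounded set $(C\times[-1,0])+\varepsilon\B$ has a smooth boundary, but its section at $x^3=\varepsilon$ is $C$. The whole square therefore survives this perturbation. This is why the tolerance game uses the product $\D$ of balls.
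\end{example}

The set $\St(G)$ is unchanged when the costs are rescaled, so stability cannot single out equal weights unless the game contains a common unit. We now show that any such unit suffices, even one that no player can spend alone. Let $G^\sharp$ be the game in which player $\nu$ chooses $(x^\nu,m_\nu)$, pays $\theta_\nu(x)+m_\nu$, and the shared set is
\[
C\times M_0,\qquad M_0=\{m\in[-1,1]^N:m_1+\cdots+m_N=0\}.
\]
No player can change $m$ unilaterally, so $E(G^\sharp)=E(G)\times M_0$.

\begin{theorem}\label{money}
Let $G$ be any game with $F$ locally Lipschitz. For almost every $v\in\R^n$ and all $x$,
\[
(x,0)\in\St\big((G_v)^\sharp\big)\quad\Longleftrightarrow\quad0\in F(x)-v+N_C(x).
\]
The implication $\Rightarrow$ holds for every $v$. If equality holds in {\rm(\ref{ncone})}, the right-hand condition says that $x$ is the primal part of a consensus LGNE of $G_v$.
\end{theorem}
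\pf Let $(x,0)$ be stable. By Theorem \ref{nec}, it is a limit of normalized equilibria $(x_k,m_k)$ of $(G_v)^\sharp$ under additional tilts $(v_k,\omega_k)\to0$, with weights $r_k$. For large $k$ we have $N_{M_0}(m_k)=\R\one$, so $r_{k,\nu}(1-\omega_{k,\nu})$ does not depend on $\nu$. Scale this number to $1$. Then $r_k\to\one$, and we pass to the limit in $0\in r_k\odot(F(x_k)-v-v_k)+N_C(x_k)$.

The map $\Phi_G(\cdot,\one):\R^n\to\R^n$ is Lipschitz. By Rademacher's theorem and the area formula \cite{EG}, for almost every $v$ it has a nonsingular derivative at every preimage of $v$. Fix such a $v$ and let $0\in F(x)-v+N_C(x)$. Put $\bar z=x-F(x)+v$, and let $J$ be the derivative at $\bar z$. Since $\Pi_{M_0}(-\one)=0$,
\[
\Phi_{(G_v)^\sharp}\big((z,-\one),r\big)=\Big(\Phi_G(z,\one)-v+(r^{-1}-\one)\odot(z-\Pi_Cz),\ \ \one-r^{-1}\Big).
\]
As a function of $(z,r)$, this vanishes and is differentiable at $(\bar z,\one)$. Its derivative is block triangular with diagonal blocks $J$ and $I$. Composing with the inverse of its linearization gives a map to which Lemma \ref{brouwer}(b) applies. Hence $(x,0)$ is stable.\epf

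\section{Linear equality and inequality constraints}

In this section $C$ is a polytope. Unblocked points then have a finite description by priority classes, with weighted consensus inside each class. It is analogous to the sequential description of Pareto optima by Che et al.\ \cite{CKKR}.

\begin{lemma}\label{hier}
The set $Z=\{(x,c):x\in C\mbox{ is unblocked for }c\}$ is closed. For $x\in C$, one has $(x,c)\in Z$ if and only if there are an ordered partition $P_1,\ldots,P_L$ of the players into nonempty sets, $\lambda\in\R^N_{++}$, and $q_1,\ldots,q_L\in N_C(x)$ such that
\begin{equation}\label{cert}
q_j^\nu=-\lambda_\nu c^\nu\quad(\nu\in P_j),\qquad q_j^\nu=0\quad(\nu\in P_{j+1}\cup\cdots\cup P_L).
\end{equation}
We call such data a certificate for $(x,c)$.
\end{lemma}
\pf Suppose that $\hat x$ blocks $x$ for $c$. Since $C$ is polyhedral, $\hat x-x$ is a feasible direction at every point of $C$ near $x$. A short step in this direction blocks that point for every vector near $c$. So $Z$ is closed.

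If a certificate exists and $\hat x$ blocks $x$, let $P_j$ be the first class containing a player who moves. Then (\ref{cert}) gives $\langle q_j,\hat x-x\rangle>0$, which contradicts $q_j\in N_C(x)$.

Conversely, let $(x,c)\in Z$. Suppose that $P_1,\ldots,P_{j-1}$ have been found and that the set $Q$ of remaining players is nonempty. Let $C_Q=\{\hat x\in C:\hat x^\nu=x^\nu\mbox{ for }\nu\notin Q\}$. No point of $C_Q$ has $\langle c^\nu,\hat x^\nu-x^\nu\rangle<0$ for all $\nu\in Q$. By separation, there are $\mu_\nu\ge0$ with $\sum_{\nu\in Q}\mu_\nu=1$ and
\[
\sum_{\nu\in Q}\mu_\nu\langle c^\nu,\hat x^\nu-x^\nu\rangle\ge0\qquad(\hat x\in C_Q).
\]
The sum rule for normal cones of polyhedra gives $q_j\in N_C(x)$ with $q_j^\nu=-\mu_\nu c^\nu$ for $\nu\in Q$. Set $P_j=\{\nu\in Q:\mu_\nu>0\}$ and $\lambda_\nu=\mu_\nu$ on $P_j$, and continue.\epf

\begin{corollary}\label{polyT}
For every game on a polytope, $\St(G)\subset R^*(G)=T(G)\subset E(G)$. Membership of a given point in $T(G)$ is decided by at most $N$ linear feasibility problems.
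\end{corollary}
\pf Since $R(G_v)\subset T(G_v)$ and $Z$ is closed, $R^*(G)\subset T(G)$. Theorem \ref{nec} gives the other relations. Each stage in the last proof is a linear system in $(\mu,q_j)$. If $x\in T(G)$, every stage is solvable, whatever choices were made earlier. If all stages are solved, they produce a certificate.\epf

Points with several priority classes are approximated by normalized equilibria whose weights have different orders of magnitude. The next theorem determines the effect of this on the rate of stability.

\begin{theorem}\label{rate}
Let $C$ be a polytope and let $F$ be of class $C^N$. For almost every $v\in\R^n$, the game $G_v$ is regular and
\[
\St(G_v)=T(G_v)=\cl R(G_v).
\]
Moreover, for each point $\bar x$ of this set there is $\kappa$ such that
\begin{equation}\label{holder}
\dist(\bar x,E(G'))\le\dist(\bar x,R(G'))\le\kappa\big(\eta+\delta^{1/N}\big)
\end{equation}
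for all games $G'$ near $G_v$. Here $\eta$ and $\delta$ are measured from $G_v$, and $C'$ need not be polyhedral.
\end{theorem}
\pf By Corollary \ref{polyT} and Proposition \ref{reg}, it suffices to prove (\ref{holder}) for almost every $v$ and every $\bar x\in T(G_v)$.

\emph{Step 1: two dimension bounds.} The set $Z$ is semialgebraic. By Lemma \ref{abb}, it lies in the closure of the image of
\[
(z,r)\mapsto\big(\Pi_Cz,\ r^{-1}\odot(\Pi_Cz-z)\big),\qquad r_1=1 .
\]
Hence $\dim Z\le n+N-1$. By (S3), choose a certificate semialgebraically as a function of $(x,c)\in Z$. Let $H$ be the face of $C$ on which $\langle q_1+\cdots+q_L,\cdot\rangle$ is maximal. It contains $x$. Let $Z_0$ be the set of $(x,c)\in Z$ for which $L=N$ and $x$ lies on the relative boundary of $H$. We claim that $\dim Z_0<n$.

There are finitely many faces and orderings. So fix $H$, number the players so that $P_j=\{j\}$, and put $W={\rm span}(H-H)$. Each function $\langle q_j,\cdot-x\rangle$ is nonpositive on $C$, and their sum vanishes on $H$. Therefore every $q_j$ is orthogonal to $W$. The spaces
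\[
W_j=\{d^j:\ d\in W,\ d^1=0,\ldots,d^{j-1}=0\}\subset\R^{n_j}
\]
satisfy $\sum_j\dim W_j=\dim H$. For $d$ as in this definition, (\ref{cert}) gives $0=\langle q_j,d\rangle=-\lambda_j\langle c^j,d^j\rangle$. Thus $c$ lies in the fixed space $\prod_jW_j^\perp$, of dimension $n-\dim H$. The relative boundary of $H$ has dimension less than $\dim H$, which proves the claim.

\emph{Step 2: certificates that vary smoothly with the tilt.} By (S3), split $Z$ into finitely many $C^N$ manifolds, compatibly with $Z_0$. We require that, on each of them, the certificate is $C^N$, its partition is constant, and the smallest face containing $x$ is constant. The map $(x,c)\mapsto F(x)-c$ is $C^N$ on manifolds of dimension at most $n+N-1$. By Sard's theorem, almost every $v$ is a regular value on all of them. Fix such a $v$, and replace $G$ by $G_v$, so that $v=0$.

Let $\bar x\in T(G)$. The map is a submersion at $(\bar x,F(\bar x))$ on the manifold containing that pair. This manifold has dimension at least $n$, so it misses $Z_0$. A local right inverse gives $C^1$ functions $x(w)$, $c(w)$, $\lambda(w)$ and $q_j(w)$ on a ball $\rho_0\B$. They form a certificate with a fixed partition $P_1,\ldots,P_L$, and
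\[
x(0)=\bar x,\qquad F(x(w))-c(w)=w .
\]

\emph{Step 3: graded weights.} Let $\tau\in(0,1]$ satisfy $\delta\le\tau^N$. Define
\[
q(w)=\sum_{j=1}^L\tau^{j-L}q_j(w),\qquad z(w)=x(w)+q(w),\qquad r_\nu(w)=\tau^{j-L}\lambda_\nu(w)\quad(\nu\in P_j).
\]
The constants in the estimates below are independent of $w\in\rho_0\B$, $\tau$ and $G'$. We have $\Pi_Cz(w)=x(w)$, $\|q(w)\|=O(\tau^{1-L})$ and $1/r_\nu(w)=O(1)$. For $\nu\in P_j$, (\ref{cert}) gives
\[
\frac{q^\nu(w)}{r_\nu(w)}=-c^\nu(w)+\sum_{i>j}\tau^{i-j}\frac{q_i^\nu(w)}{\lambda_\nu(w)} .
\]
Consequently
\begin{equation}\label{approx}
\Phi_G(z(w),r(w))=w+O(\tau).
\end{equation}

\emph{Step 4: changing the set.} We show that $e(w)=\Pi_{C'}z(w)-x(w)$ is $O(\tau)$. If $L\le N-1$, Lemma \ref{proj} with $\gamma=0$ gives $\|e(w)\|^2=O(\tau^{N+1-L})=O(\tau^2)$.

Let $L=N$. Since we are outside $Z_0$, the points $x(w)$ lie in the relative interior of a fixed face $H$, and $\sum_jq_j(w)$ exposes exactly that face. The cone $N_H=N_C(x(w))$ does not depend on $w$, and it spans $W^\perp$, where $W={\rm span}(H-H)$. A vector that exposes exactly $H$ lies in the relative interior of $N_H$. By compactness, there is $\gamma>0$ such that
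\[
x(w)+\gamma(\B\cap W)\subset C,\qquad \sum_jq_j(w)+\gamma(\B\cap W^\perp)\subset N_H\qquad(w\in\rho_0\B).
\]
Since $\tau\le1$, we have $q(w)-\sum_jq_j(w)\in N_H$. So the second inclusion also holds with $q(w)$ in place of the sum. Lemma \ref{proj} now gives $\gamma\|e(w)\|=O(\tau^N\tau^{1-N})=O(\tau)$.

In both cases, (\ref{diff}) and (\ref{approx}) yield a constant $\kappa_0$ with
\[
\|\Phi_{G'}(z(w),r(w))-w\|\le\rho:=\kappa_0(\eta+\tau)\qquad(w\in\rho_0\B).
\]
For small $\eta$ and $\tau$, Lemma \ref{brouwer}(a) gives $w\in\rho\B$ with $x(w)+e(w)\in R(G')$. This point is within $O(\eta+\tau)$ of $\bar x$. Letting $\tau\downarrow\delta^{1/N}$ proves (\ref{holder}).\epf

The dependence on $N$ cannot be removed, even if all GNEs of the perturbed game are admitted.

\begin{proposition}\label{sharp}
For every $N$ there are a game $G$ on a polytope, with convex quadratic costs, and a nonempty open set of tilts $v$ with the following property. There are $\bar x\in T(G_v)$ and games $G'\to G_v$, with $\eta=0$ and $\delta>0$, such that
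\[
\dist(\bar x,E(G'))\ge\tfrac12(\delta/3)^{1/N}.
\]
\end{proposition}
\pf Let $x^\nu=(a_\nu,b_\nu)\in\R^2$, $\theta_\nu=-a_\nu+\frac12b_\nu^2$, and
\[
C=\{x\in[-1,1]^{2N}:\ a_1\le0,\ \ a_\nu\le b_{\nu-1}\ (\nu=2,\ldots,N)\}.
\]
Let $v^\nu=(\alpha_\nu,\beta_\nu)\in(-\frac14,\frac14)^2$. Then $F^\nu(x)-v^\nu=(-1-\alpha_\nu,\ b_\nu-\beta_\nu)$. Define $\bar x$ by $b_\nu=\beta_\nu$ for all $\nu$, $a_1=0$, and $a_\nu=\beta_{\nu-1}$ for $\nu\ge2$. To block $\bar x$, the moving player of least index would have to increase $a_\nu$, which is infeasible. So $\bar x\in T(G_v)$.

For small $\tau>0$, obtain $C_\tau$ from $C$ by replacing $a_1\le0$ with $a_1\le\tau^N(b_N-\beta_N)$. Adjusting $a_1$ alone shows that the Hausdorff distance between $C$ and $C_\tau$ is at most $2\tau^N$. Let $G'$ have the costs of $G_v$ and the set $C_\tau+\tau^{N+1}\D$. Then $0<\delta\le3\tau^N$.

Suppose that $x\in E(G')$ and $\|x-\bar x\|\le\tau/2$. Choose $\xi\in C_\tau$ with $x-\xi\in\tau^{N+1}\D$. This point lies in the interior of the cube. The direction
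\[
d^\nu=\tau^{N-\nu}(\tau,1),\qquad\nu=1,\ldots,N,
\]
leaves $a_1-\tau^Nb_N$ and all $a_\nu-b_{\nu-1}$ unchanged, so it is feasible for $C_\tau$ at $\xi$. For every $\nu$,
\[
\langle F^\nu(x)-v^\nu,d^\nu\rangle\le\tau^{N-\nu}\big(-\tfrac34\tau+\tfrac12\tau\big)<0 .
\]
Thus $\xi$ is blocked, contrary to Lemma \ref{tol}. Hence $\dist(\bar x,E(G'))\ge\tau/2\ge\frac12(\delta/3)^{1/N}$.\epf

\section{Conclusions}

For an arbitrary compact convex shared set and generic costs, the points that survive all small perturbations of a jointly convex GNEP are exactly the limits of its normalized equilibria. Proportional multipliers are therefore a consequence of stability, and equal multipliers are a consequence of stability together with a numeraire. For polytopes and almost every tilt, the stable points are the trade-proof equilibria, and the sharp exponent of persistence is $1/N$.

Several questions remain. In exceptional games we have a necessary condition and the limit formula (\ref{outer}), but no exact description of $\St(G)$. We do not know whether tilts alone suffice in Theorem \ref{generic}(a), or whether the constant in (\ref{holder}) can be chosen uniformly over the stable set. Our proofs use joint convexity, and a version for local equilibria with nonconvex shared constraints would need a different class of perturbations.

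\end{document}
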